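\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\V}{\mathcal{V}}

\begin{document}
\title{\bf Balanced designs maximize the upper null tail of the restricted likelihood ratio for one Gaussian variance component, given three or more residual degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Running title}: A sharp $F$ bound for variance component tests

\begin{abstract}
Tests for nonlinear gene-environment interaction, like many tests based on penalized splines, reduce to testing a variance component. The null distribution of the restricted likelihood ratio depends on the whole spectrum of the design and is usually simulated. In this work, we find its exact worst-case upper tail in the Gaussian mixed model with one variance component and unknown error variance. Suppose the component has $K$ degrees of freedom and the residual has $r\geq3$. For every threshold $c\geq r\log\{r/(r-2)\}-\log3$, a number between $0.90$ and $2.20$, the null probability of exceeding $c$ is maximized exactly by the balanced designs. The maximum is a tail probability of the $F_{K,r}$ distribution. For $r\geq K$, we prove the same bound at $c=0$, so a zero variance is estimated as zero with probability at least one half. It follows that the usual 50:50 chi-square mixture is asymptotically valid at thresholds above $2-\log3$, uniformly over designs, as soon as $r\to\infty$. We also obtain finite sample $p$-values and lower confidence limits that need no simulation, and a valid linearity test for the functional varying index coefficient model with Gaussian exchangeable errors and a spline main effect.
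\end{abstract}

\section{Introduction}
A basic question in gene-environment (G$\times$E) studies is whether a genetic effect changes nonlinearly with a mixture of exposures. For longitudinal traits, Zhang, Liu, Wang and Cui (2022) studied it with the functional varying index coefficient model (FVICM),
\begin{equation}\label{FVICM}
Y_{ij}=m_0(\bm\beta_0^T\mathbf X_{ij})+m_1(\bm\beta_1^T\mathbf X_{ij})G_i+\varepsilon_{ij},
\end{equation}
where $G_i$ is the genotype of subject $i$ and $\mathbf X_{ij}$ contains the exposures at visit $j$. They wrote $m_1$ as a penalized spline, so that its linearity became a hypothesis in a linear mixed model. They calibrated a likelihood ratio by the simulation method of Crainiceanu and Ruppert (2004), together with the approximation of Greven et al.\ (2008). Since the design contains $G_i$, each SNP has its own null distribution, and direct simulation at a genome-wide level needs billions of draws for each one. This leads us to ask for the smallest critical value that is valid for all designs of given dimensions.

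The classical critical value comes from the mixture $\frac12\chi_0^2+\frac12\chi_1^2$ (Self and Liang, 1987; Stram and Lee, 1994). Its derivation needs many independent replicates of the random effect, which a spline does not have. The mixture has often been found conservative in numerical work (Pinheiro and Bates, 2000; Crainiceanu and Ruppert, 2004; Scheipl, Greven and K\"uchenhoff, 2008). Recent uniform guarantees concern other procedures, for example score statistics (Zhang, Ekvall and Molstad, 2024; Ekvall and Bottai, 2025; Shedden and Ekvall, 2026). Extremal tail bounds are known for a single Gaussian quadratic form (Sz\'ekely and Bakirov, 2003). However, the likelihood ratio is a supremum over a family of ratios of such forms, and the likelihood can have several modes (Gross, Drton and Petrovi\'c, 2012).

Our goal in this work is to solve the extremal problem for the restricted likelihood ratio test (RLRT) in the Gaussian model with one variance component and unknown error variance. With at least three residual degrees of freedom, and above an explicit threshold that never exceeds $2.20$, we show that imbalance can only reduce the null tail probability. Thus the critical value of the balanced one-way layout is valid for every design with the same degrees of freedom. The result is of the same type as the theorem of Hayter (1984) for the Tukey--Kramer method, although the proof is unrelated. To our knowledge, the least favourable design for the RLRT has not been identified before.

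Another goal is to determine when the chi-square mixture can be trusted. Above the same threshold, its validity for all designs reduces to one inequality for the $F$ distribution. We give explicit sufficient conditions for that inequality, and show that it fails in the extreme tail at every fixed sample size.

The paper is arranged as follows. Section \ref{model} describes the statistic, and Section \ref{theory} states the main results. Section \ref{practical} turns them into critical values, $p$-values and confidence limits. Section \ref{testing} treats model (\ref{FVICM}), and Section \ref{discussion} discusses what remains open. All proofs are in the Appendix.

\section{Restricted likelihood ratio for one variance component}\label{model}
Consider the model
\begin{equation}\label{lmm}
\mathbf Y\sim N\big(\mathbf W\bm\gamma,\ \sigma^2(\mathbf I+\lambda\mathbf Z\bm\Sigma\mathbf Z^T)\big),
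\end{equation}
where $\mathbf W$, $\mathbf Z$ and the positive definite matrix $\bm\Sigma$ are known, while $\bm\gamma$, $\sigma^2>0$ and $\lambda\geq0$ are unknown. We test $H_0:\lambda=0$. The degrees of freedom for the component and for the residual are
\[
K=\text{rank}(\mathbf W,\mathbf Z)-\text{rank}(\mathbf W),\qquad r=\dim(\mathbf Y)-\text{rank}(\mathbf W,\mathbf Z).
\]
We assume $K,r\geq1$ and say that the design is of type $(K,r)$.

Let the columns of $\bm\Gamma$ be an orthonormal basis for the orthogonal complement of the column space of $\mathbf W$. Denote the distinct eigenvalues of $\bm\Gamma^T\mathbf Z\bm\Sigma\mathbf Z^T\bm\Gamma$ by $0=\mu_0<\mu_1<\cdots<\mu_L$, and their multiplicities by $2k_0,\ldots,2k_L$. Then $k_0=r/2$, and we put $\nu=\sum_ik_i=(K+r)/2$.

Let $U_i$ be the squared length of the projection of $\bm\Gamma^T\mathbf Y$ on the $i$th eigenspace, and let $v_i(\lambda)=1+\lambda\mu_i$. The $U_i$ are independent with laws $\sigma^2v_i(\lambda)\chi^2_{2k_i}$. After $\sigma^2$ is profiled out, the restricted log likelihood and the RLRT statistic are
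\begin{equation}\label{RLRT}
\ell(\lambda)=-\nu\log\sum_{i=0}^L\frac{U_i}{v_i(\lambda)}-\sum_{i=0}^Lk_i\log v_i(\lambda),\qquad T=2\sup_{\lambda\geq0}\{\ell(\lambda)-\ell(0)\}.
\end{equation}
This is the spectral form used by Crainiceanu and Ruppert (2004).

We call a design {\it balanced} if $L=1$, as in the balanced one-way layout. In that case $F=(U_1/K)/(U_0/r)$ has the $F_{K,r}$ distribution under $H_0$. As a function of $v_1>0$, $\ell$ has a single stationary point, a nondegenerate maximum at $v_1=F$. Hence $T=R(F)$, where
\begin{equation}\label{R}
R(F)=(K+r)\log\frac{r+KF}{r+K}-K\log F\quad(F>1),\qquad R(F)=0\quad(F\leq1).
\end{equation}
We write $B_{K,r}(c)=P\{R(F_{K,r})>c\}$ for the balanced tail probability.

\section{Finite sample properties}\label{theory}
In this section, $P_0$ denotes probability under $H_0$. Define
\[
c_r=r\log\frac{r}{r-2}-\log3,\qquad r\geq3.
\]
This sequence decreases from $c_3=2\log3\approx2.197$ to $2-\log3\approx0.901$. In particular, it is always below $2.706$, the 5\% point of the chi-square mixture. Theorem \ref{thm1} identifies the least favourable design, and Theorem \ref{thm2} treats the point mass at zero. Neither places a condition on the eigenvalues.

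\begin{theorem}\label{thm1}
Suppose model (\ref{lmm}) holds with a design of type $(K,r)$, where $r\geq3$. Then for every $c\geq c_r$,
\[
P_0(T>c)\leq B_{K,r}(c),
\]
with equality if and only if the design is balanced.
\end{theorem}

\begin{theorem}\label{thm2}
Suppose model (\ref{lmm}) holds with a design of type $(K,r)$, where $r\geq K$. Then
\[
P_0(T=0)\geq P(F_{K,r}\leq1)\geq\tfrac12.
\]
\end{theorem}

The event $T=0$ means that $\lambda=0$ is a global maximizer of the restricted likelihood. Theorem \ref{thm2} is therefore stronger than a bound on the sign of the score at zero. The next result concerns the chi-square mixture.

\begin{theorem}\label{thm3}
Suppose model (\ref{lmm}) holds.
\begin{description}
\item[(a)] If $r\geq3$, $r>K$ and $2(r-K)^4\geq3(r+K)^3$, then every design of type $(K,r)$ satisfies
\[
P_0(T>c)\leq\tfrac12P(\chi_1^2>c)\qquad\text{for }c_r\leq c\leq(r-K)\log(r/K).
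\]
\item[(b)] For each $c>2-\log3$,
\[
\lim_{r\to\infty}\sup P_0(T>c)=\tfrac12P(\chi_1^2>c),
\]
where the supremum is over all $K\geq1$ and all designs of type $(K,r)$.
\item[(c)] For fixed $K$ and $r$, $B_{K,r}(c)/P(\chi_1^2>c)\to\infty$ as $c\to\infty$.
\end{description}
\end{theorem}

The conditions on $(K,r)$ in (a) hold, for example, when $r\geq2K$ and $r+K\geq122$.

We outline the proof of Theorem \ref{thm1}. Testing $\lambda=s$ against $\lambda>s$ is the original problem with eigenvalues $\mu_i/(1+s\mu_i)$, and this design becomes balanced as $s\to\infty$. We bound the rejection probability by the expected number of excursions of the likelihood ratio above the threshold, as in Davies (1977). This bound is exact in the balanced limit. We then compute the derivative of the expected number with respect to $s$. It is an average of the score $\ell'(s)$ with a nonnegative weight. A multimodal likelihood can make this score negative. The last step shows that the negative contributions are outweighed after integration over $s$, and only this step needs $c\geq c_r$.

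\section{Practical implementation}\label{practical}
\subsection{Algorithm for the $p$-value}
For $r\geq3$, a $p$-value is obtained as follows.
\begin{description}
\item[Step 0] Compute $K$ and $r$ from the ranks of $\mathbf W$ and $(\mathbf W,\mathbf Z)$.
\item[Step 1] Compute $T$ in (\ref{RLRT}). If $T\leq c_r$, report $p=1$.
\item[Step 2] Otherwise, find the unique $F^*>1$ with $R(F^*)=T$.
\item[Step 3] Report $p=P(F_{K,r}>F^*)$.
\end{description}

\subsection{Choice of the critical value}
For $0<\alpha<1$, let $F_\alpha$ be the upper $\alpha$ point of $F_{K,r}$, and put $c^*=\max\{c_r,R(F_\alpha)\}$. Also let $T(s)=2\sup_{\lambda\geq s}\{\ell(\lambda)-\ell(s)\}$.

\begin{corollary}\label{cor1}
Suppose model (\ref{lmm}) holds with $r\geq3$.
\begin{description}
\item[(a)] $P_0(p\leq\alpha)\leq\alpha$ and $P_0(T>c^*)\leq\alpha$. If $R(F_\alpha)\geq c_r$, no critical value below $c^*$ has level $\alpha$ for all designs of type $(K,r)$.
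\item[(b)] The lower confidence limit $\inf\{s\geq0:T(s)\leq c^*\}$ has coverage at least $1-\alpha$ at every $\lambda\geq0$.
\end{description}
\end{corollary}

Table \ref{crit} evaluates (\ref{R}) at tabulated $F$ quantiles. All its critical values exceed $c_r$, so each is the best possible for its type. The mixture value $2.71$ is too large when $r$ is large and $K$ is moderate. It is too small when $r=10$ and $K$ is $10$ or $20$.

\begin{table}[h]\centering
\caption{Smallest 5\% critical values that are valid for all designs of type $(K,r)$.}\label{crit}
\begin{tabular}{cccccc}
\hline
$r$&$c_r$&$K=2$&$K=5$&$K=10$&$K=20$\\
\hline
10&1.13&2.18&2.60&2.84&3.01\\
30&0.97&1.93&2.29&2.50&2.67\\
$\to\infty$&0.90&1.80&2.10&2.26&2.38\\
\hline
\end{tabular}
\end{table}

\section{Hypothesis test in the FVICM}\label{testing}
\subsection{Mixed model representation}
We return to (\ref{FVICM}) and condition on the genotypes and exposures. Assume that $m_0$ is a spline with given degree and knots. Assume also that the error vectors $\bm\varepsilon_i$ are independent $N\{\mathbf0,\sigma^2(\mathbf I+\tau\mathbf1\mathbf1^T)\}$, which corresponds to a random intercept. The null hypothesis is that $m_1$ is linear.

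Let $\mathbf W(\bm\beta_0)$ contain the spline basis at $\bm\beta_0^T\mathbf X_{ij}$ and the columns $G_i$ and $G_i\mathbf X_{ij}^T$. Under the null hypothesis, the mean lies in its column space for every $\bm\beta_1$. This includes the case of a constant $m_1$, where $\bm\beta_1$ is not identifiable. Let $\mathbf Z$ contain the products of $G_i$ with the nonlinear basis functions at $\tilde{\bm\beta}^T\mathbf X_{ij}$. The working loading $\tilde{\bm\beta}$ is fixed in advance or estimated from independent data, and we take $\bm\Sigma=\mathbf I$.

\subsection{Nuisance parameters}
For $\bm\theta=(\bm\beta_0,\tau)$, premultiply the rows of $\mathbf Y$, $\mathbf W(\bm\beta_0)$ and $\mathbf Z$ for each subject by $(\mathbf I+\tau\mathbf1\mathbf1^T)^{-1/2}$. Let $p(\bm\theta)$ be the resulting $p$-value from Section \ref{practical}, with $p(\bm\theta)=1$ if $K=0$ or $r<3$. The construction of Berger and Boos (1994) now applies.

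\begin{corollary}\label{cor2}
Under the assumptions of this section, let $\mathcal C$ be a confidence set for $\bm\theta$ with null coverage at least $1-\delta$, where $0\leq\delta<\alpha$. The test that rejects when $\sup_{\bm\theta\in\mathcal C}p(\bm\theta)\leq\alpha-\delta$ has level at most $\alpha$ at every sample size.
\end{corollary}

One may take $\mathcal C$ to be the whole parameter space and $\delta=0$. The eigenvalues change with $\bm\theta$ and with the SNP, but the calibration uses only the two ranks. Alternatively, $\tau$ can be removed by adding subject indicators to $\mathbf W$, as in Wald's test (Seely and El-Bassiouni, 1983). That choice discards the information between subjects.

\section{Discussion}\label{discussion}
In this paper, we determined the largest null tail probability of the RLRT over all Gaussian one-component designs of type $(K,r)$, for $r\geq3$ and $c\geq c_r$. It equals the balanced value, and the same is true at $c=0$ when $r\geq K$. Since $T$ depends only on the direction of $\bm\Gamma^T\mathbf Y$, these null bounds also hold for spherically symmetric errors with a density. For a particular unbalanced design the bound is conservative, and simulation remains more accurate when it is affordable.

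We have not proved the inequality for $0<c<c_r$, nor for $c>0$ when $r\leq2$. We conjecture that it holds in these cases too. Kernels of full rank are outside our results, as is the unrestricted likelihood ratio. Corollary \ref{cor2} does not justify subtracting predicted nuisance effects, or estimating the working loading from the responses under test. A least favourable design for the likelihood ratio with several estimated variance components remains to be found.

\section*{Appendix: Proofs}
We use the following conditions.
\begin{description}
\item[(A1)] Model (\ref{lmm}) holds with $K,r\geq1$.
\item[(A2)] $r\geq3$ and $t=c/2\geq c_r/2$.
\item[(A3)] $r\geq K$.
\end{description}
Lemmas \ref{slice}--\ref{comp} and Theorem \ref{thm1} use (A1) and (A2). Theorem \ref{thm2} uses (A1) and (A3).

\medskip
\textit{Notation.} Vectors are indexed by $0,\ldots,L$, and operations on them are coordinatewise. For a vector $f$ and a probability vector $x$, write $x(f)=\sum_ix_if_i$. Put $\pi_i=k_i/\nu$.

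Our statistics are homogeneous of degree zero in $U$. We regard them as functions on the closed simplex, and smoothness is meant up to its boundary. Let $P_s$ be the law of $U/\sum_iU_i$ when the variance ratio is $s$. Its density is $\exp\{\ell(s)\}\prod_iU_i^{k_i-1}$ times a constant free of $s$.

For $0\leq s<\lambda$, define
\[
d=\lambda-s,\quad a=\frac{\mu}{v(s)},\quad b=\frac{\mu}{v(\lambda)},\quad e=\frac{v(s)}{v(\lambda)}=1-db=\frac1{1+da},\quad g=\ell(\lambda)-\ell(s).
\]
Note that $0=b_0<b_1<\cdots<b_L<1/d$, $\partial_sa=-a^2$ and $\partial_\lambda b=-b^2$. Let $x$ and $z$ be the probability vectors proportional to $U/v(s)$ and $U/v(\lambda)$. They have the Dirichlet$(k)$ law under $P_s$ and $P_\lambda$, respectively. With $\rho=1/x(e)=1+dz(a)$ and $H=(z-\pi)(b)$, we have
\begin{equation}\label{basic}
z=\rho ex,\qquad g=\nu\{\log\rho+\pi(\log e)\},\qquad\ell'(s)=\nu(x-\pi)(a),\qquad\ell'(\lambda)=\nu H.
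\end{equation}
In particular, $|\ell'|\leq\nu\mu_L$.

Write $[f,\tilde f]=z(f\tilde f)-z(f)z(\tilde f)$ and $D_f=\sum_if_iU_i\,\partial/\partial U_i$. The operators $D_f$ commute, and
\begin{equation}\label{D}
D_fz(\tilde f)=[f,\tilde f],\qquad D_fg=\nu(x-z)(f)=\frac{\nu d}{\rho}[a,f].
\end{equation}
Rescale $U_i$ by $\exp(\theta f_i)$ and differentiate the density at $\theta=0$. This gives $E_s(D_fG)=\nu E_s\{G\,(x-\pi)(f)\}$ for smooth $G$. Thus a vector field $\V=\sum_jG_jD_{f_j}$ with smooth coefficients satisfies
\begin{equation}\label{parts}
E_s(\V G)=E_s(G\V^*),\qquad\text{where }\V^*=\sum_j\{\nu G_j(x-\pi)(f_j)-D_{f_j}G_j\}.
\end{equation}

Put $u=(x-\pi)(b)$. By (\ref{basic}),
\begin{equation}\label{u}
d\,u=\pi(e)-x(e)=\pi(e)-\exp\{\pi(\log e)-g/\nu\}.
\end{equation}
For fixed $(s,\lambda)$, both $\rho$ and $u$ are therefore functions of $g$. By Jensen's inequality, $u>0$ when $g>0$.

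We call $\{H=0\}$ the {\it slice}. On the slice, $u=(x-z)(b)=d[a,b]/\rho$. At a vertex of the simplex $x=z$, so any vertex on the slice has $u=0$ and hence $g\leq0$.

\medskip
\textit{Integration over the slice.} Under $P_\lambda$, write $z=(1-y,y\omega)$, where $y\sim\text{Beta}(K/2,r/2)$ and $\omega\sim\text{Dirichlet}(k_1,\ldots,k_L)$ are independent. Then $H=y\,\omega(b)-\pi(b)$. On the slice, $y$ equals
\begin{equation}\label{ystar}
y^*=\pi(b)/\omega(b),\qquad\text{and}\qquad\pi_L\leq y^*\leq(1-\pi_0)b_L/b_1.
\end{equation}
Since $r\geq3$, the density $f_y$ of $y$, extended by zero, is continuous on $(0,\infty)$. Let $\delta_\epsilon$ be smooth probability densities supported in $[-\epsilon,\epsilon]$. For $G$ continuous in $(U,s,\lambda)$,
\[
\sigma_\lambda(G):=\lim_{\epsilon\to0}E_\lambda\{G\delta_\epsilon(H)\}=E\{G|_{y=y^*}\,f_y(y^*)/\omega(b)\}.
\]
The convergence is locally uniform in $(s,\lambda)$, and the limit is continuous. Define
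\[
\langle G\rangle=\lim_{\epsilon\to0}E_s\{G\delta_\epsilon(H)\}=\sigma_\lambda\{G\exp(-g)\}.
\]
Below, $C$ denotes constants that depend only on the design. By (\ref{ystar}), $\rho\geq1+d\pi_La_1$ on the slice. Hence
\begin{equation}\label{far}
\sigma_\lambda(1)\leq C(1+\lambda),\qquad\inf_{\{H=0\}}g\geq k_0\log d-O(1)\quad(\lambda\to\infty),
\end{equation}
where the second bound is locally uniform in $s$.

For $U$ in the open simplex, $\ell(\lambda)\to-\infty$ as $\lambda\to\infty$. So $H$ is a nonzero rational function of $\lambda$, and its degree is bounded in terms of $L$. Let $\iota(\lambda)$ equal $1$ at a local maximum of $\ell$, $-1$ at a local minimum, and $0$ elsewhere. A dot denotes $\partial_\lambda$ at fixed $U$, and $J=-\dot H$.

\begin{lemma}\label{slice}
Let $s<\lambda_1<\lambda_2$.
\begin{description}
\item[(i)] If $\V$ is smooth and $\V H=0$ in a neighbourhood of the slice, then $\langle\V^*\rangle=0$.
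\item[(ii)] If $\V$ is smooth in $(U,\lambda)$, then
$\int_{\lambda_1}^{\lambda_2}\langle J\V^*-\dot\V H\rangle\,d\lambda=-\langle\V H\rangle\big|_{\lambda_1}^{\lambda_2}$.
\item[(iii)] If $G$ is continuous in $(U,\lambda)$, then
$E_s\sum_{\lambda_1<\lambda<\lambda_2}\iota(\lambda)G=\int_{\lambda_1}^{\lambda_2}\langle JG\rangle\,d\lambda$.
\end{description}
\end{lemma}

\textit{Proof of Lemma \ref{slice}:}
For (i), apply (\ref{parts}) to the field $\delta_\epsilon(H)\V$ and the constant function $1$, and let $\epsilon\to0$.

For (ii), let $\Delta_\epsilon$ be the distribution function of $\delta_\epsilon$. By (\ref{parts}), $E_s\{\Delta_\epsilon(H)\V^*\}=E_s\{\delta_\epsilon(H)\V H\}$. Applying (\ref{parts}) to $\dot\V$ shows that the $\lambda$-derivative of the left side is $E_s\{\delta_\epsilon(H)(\dot\V H-J\V^*)\}$. Integrate over $\lambda$ and let $\epsilon\to0$.

Part (iii) is a signed Kac--Rice formula. For almost every $U$, the measures $J\delta_\epsilon(H)\,d\lambda=-d\Delta_\epsilon(H)$ on $[\lambda_1,\lambda_2]$ converge weakly to point masses of sizes $\iota(\lambda)$. Their total variation is at most the number of monotone pieces of $H$, which is bounded. Dominated convergence completes the proof. \qed

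\medskip
Define
\[
\Phi=[a,a][b,b]-[a,b]^2,\quad\Psi=[b,b][a,b^2]-[a,b][b,b^2],\quad\Theta=[a,a][b,b^2]-[a,b][a,b^2].
\]
Away from the vertices, let $p_1$ and $p_2$ be the monic polynomials in $b$, of degrees $1$ and $2$, that are orthogonal under $x$ to all polynomials of lower degree. Put
\[
B=x(p_1^2)>0,\qquad w=x(p_2^2)/B\geq0,\qquad h=[b,b]/(\rho B)>0.
\]
These functions are smooth away from the vertices. The number $w$ is a recurrence coefficient of the orthogonal polynomials, and its derivative along $D_b$ below is one of the Toda equations (Moser, 1975).

\begin{lemma}\label{poly}
Away from the vertices,
\[
[a,b]=\rho^2B,\qquad\Psi=\rho^3dB^2w,\qquad D_bw+dw^2/h\leq b_Lw.
\]
\end{lemma}

\textit{Proof of Lemma \ref{poly}:}
Since $z=\rho(1-db)x$, we have $(x-z)(f)=\rho d\,x(fp_1)$. By (\ref{D}), $[a,f]=\rho^2x(fp_1)$. This gives $[a,b]=\rho^2B$ and $[a,p_2]=0$.

Let $\tilde b=b-z(b)$, so that $[b,f]=\rho\,x(fe\tilde b)$. The quadratic $e\tilde b$ has leading coefficient $-d$ and mean zero under $x$. By the definition of $h$, it equals $hp_1-dp_2$. Thus $[b,p_2]=-\rho dBw$ and $x(e\tilde b^2)=hB$. Replacing $b^2$ by $p_2$ leaves $\Psi$ unchanged, which gives the second identity.

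The derivative of $p_j$ along $D_b$ is a polynomial of degree less than $j$. By orthogonality, $D_bx(p_j^2)=x(bp_j^2)-x(b)x(p_j^2)$. Since $b\geq0$,
\[
D_bw=\{x(bp_2^2)-w\,x(bp_1^2)\}/B\leq x(bp_2^2)/B.
\]
Moreover, $0\leq b_L-b\leq e/d$. So for every real $\theta$,
\[
0\leq x\{(b_L-b)(p_2+\theta\tilde b)^2\}\leq b_LBw-x(bp_2^2)-2\theta Bw+\theta^2hB/d.
\]
Taking $\theta=dw/h$ proves the last claim. \qed

\medskip
Let $\psi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,t]$ and equals $1$ for large arguments. We abbreviate $\psi(g)$ and $\psi'(g)$ to $\psi$ and $\psi'$. Both vanish when $d\leq t/(\nu\mu_L)$, and near any vertex on the slice. Set
\[
\Xi(s)=\sum_{\lambda>s}\iota(\lambda)\,\psi\{\ell(\lambda)-\ell(s)\},\qquad\Lambda(s)=E_s\Xi(s).
\]
The variable $\Xi(s)$ is bounded by a constant. It is the total upward variation of $\lambda\mapsto\psi(g)$ on $[s,\infty)$, and therefore
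\begin{equation}\label{upper}
E_0\psi(T/2)\leq\Lambda(0).
\end{equation}

\begin{lemma}\label{deriv}
For $s\geq0$,
\[
\nu\Lambda'(s)=\int_s^\infty\langle w\psi'\ell'(s)\rangle\,d\lambda.
\]
\end{lemma}

\textit{Proof of Lemma \ref{deriv}:}
The stationary points of $\ell$ do not depend on $s$, and $\psi(g)$ vanishes for $\lambda$ near $s$. Hence $\Xi(s)$ is continuously differentiable, with a uniformly bounded derivative. Differentiating $\Lambda(s)=E_0[\exp\{\ell(s)-\ell(0)\}\Xi(s)]$ and using Lemma \ref{slice}(iii), we get
\begin{equation}\label{first}
\Lambda'(s)=\lim_{\lambda_2\to\infty}\int_s^{\lambda_2}\langle J\ell'(s)(\psi-\psi')\rangle\,d\lambda.
\end{equation}
Put $\eta=\psi'/(\nu u)$. By (\ref{u}), it is a smooth function of $(g,\lambda)$. Define
\[
\V_0=\psi D_a,\qquad\V_1=\eta\{(D_bg)D_a-(D_ag)D_b\}.
\]
Then $\V_0^*=\psi\ell'(s)-\psi'D_ag$. Since $D_a(\eta D_bg)=D_b(\eta D_ag)$, equations (\ref{D}) and (\ref{parts}) give
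\[
\V_1^*=\nu\eta\{(z-\pi)(a)D_bg-HD_ag\}.
\]
On the slice $D_bg=\nu u$, so $\V_1^*=\nu\psi'(z-\pi)(a)$ and $\V_0^*-\V_1^*=\ell'(s)(\psi-\psi')$.

We apply Lemma \ref{slice}(ii) to $\V_0-\V_1$. There is no boundary term near $\lambda=s$. By (\ref{far}), $\V_1$ vanishes on the slice for large $\lambda$. Also $\langle\V_0H\rangle=\langle\psi[a,b]\rangle\to0$, by (\ref{far}) and $|[a,b]|\leq\mu_L/\lambda$. Finally, $\dot\V_0=\nu H\psi'D_a$ vanishes on the slice. Thus (\ref{first}) becomes
\begin{equation}\label{second}
\Lambda'(s)=-\int_s^\infty\langle\dot\V_1H\rangle\,d\lambda.
\end{equation}

We have $\partial_\lambda D_b=-D_{b^2}$, $\partial_\lambda(D_ag)=\nu[a,b]$ and $\partial_\lambda(D_bg)=\nu[b,b]-D_{b^2}g$. Together with $D_fH=[f,b]$ and (\ref{D}), these give
\[
-\dot\V_1H=\frac{\nu d}{\rho}(\dot\eta\Phi-\eta\Theta).
\]
On the slice $\dot g=0$ and $u=d[a,b]/\rho$, so that
\[
\frac{\nu d\eta}{\rho}=\frac{\psi'}{[a,b]},\qquad\dot\eta=\eta\,\frac{(x-\pi)(b^2)}{u}=\eta\,\frac{[a,b^2]+(\rho/d)(z-\pi)(b^2)}{[a,b]}.
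\]
Using the identity $\Phi[a,b^2]-\Theta[a,b]=\Psi[a,a]$, we obtain on the slice
\begin{equation}\label{third}
-\dot\V_1H=\frac{\psi'}{[a,b]^2}\Big\{\Psi[a,a]+\frac\rho d\,\Phi\,(z-\pi)(b^2)\Big\}.
\end{equation}

Now let $\V_2=\Phi D_{b^2}-\Psi D_a-\Theta D_b$. With respect to the commuting derivatives $(D_a,D_b,D_{b^2})$, it is the cross product of the gradients of $z(a)$ and $z(b)$. It therefore annihilates $z(a)$ and $z(b)$, and hence $g$ and $H$. It also satisfies $D_{b^2}\Phi-D_a\Psi-D_b\Theta=0$. By (\ref{D}) and (\ref{parts}), for any smooth function $A$,
\[
\{A(g)\V_2\}^*=\nu A(g)\{\Phi\,(z-\pi)(b^2)-\Psi\,(z-\pi)(a)-\Theta H\}.
\]
Take $A(g)=d\psi'/(\rho u^2)$, which equals $\rho\psi'/(d[a,b]^2)$ on the slice. By Lemma \ref{slice}(i), we may replace $\Phi\,(z-\pi)(b^2)$ by $\Psi\,(z-\pi)(a)$ when we integrate (\ref{third}). Since $[a,a]=(\rho/d)(x-z)(a)$,
\[
-\langle\dot\V_1H\rangle=\Big\langle\psi'\,\frac{\rho\Psi}{d[a,b]^2}\,(x-\pi)(a)\Big\rangle=\nu^{-1}\langle w\psi'\ell'(s)\rangle,
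\]
where the last step uses Lemma \ref{poly}. Substitution in (\ref{second}) proves the lemma. \qed

\begin{lemma}\label{comp}
Let $M(s,\lambda)=\langle w\psi\rangle\geq0$. Then $\langle w\psi'\ell'(s)\rangle\geq-\partial_sM(s,\lambda)$.
\end{lemma}

\textit{Proof of Lemma \ref{comp}:}
The measure $\sigma_\lambda$ does not depend on $s$, and $\partial_sg=-\ell'(s)$. The function $w$ depends on $s$ only through $x$, so $\partial_sw=-D_aw$. Hence
\begin{equation}\label{dM}
\partial_sM+\langle w\psi'\ell'(s)\rangle=\langle w\psi\ell'(s)-\psi D_aw\rangle.
\end{equation}
Let $\V=D_a-\kappa D_b$, where $\kappa=[a,b]/[b,b]=\rho/h>0$. Then $\V H=0$. By (\ref{D}), the Cauchy--Schwarz inequality and Lemma \ref{poly},
\[
\V g=\frac{\nu d\,\Phi}{\rho[b,b]}\geq0,\qquad\frac{\V[b,b]}{[b,b]}=\frac{\Psi}{[b,b]^2}=\frac{\kappa dw}{h}.
\]
Since $D_a[b,b]=D_b[a,b]$, we have
\[
(w\psi\V)^*=w\psi\{\ell'(s)-\nu\kappa u\}-[b,b]\,\V\big(w\psi/[b,b]\big).
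\]
This integrates to zero by Lemma \ref{slice}(i). So the right side of (\ref{dM}) equals
\[
\langle w\psi'\V g\rangle+\big\langle\kappa\psi\,(\nu uw-D_bw-dw^2/h)\big\rangle,
\]
which is at least $\langle\kappa\psi w(\nu u-b_L)\rangle$ by Lemma \ref{poly}.

It remains to show that $\nu u\geq b_L$ when $g\geq t$. Put $k_0'=k_0-1>0$, $k_L'=k_L+1$ and $k_i'=k_i$ otherwise. Since $db_L=e_0-e_L$, equation (\ref{u}) gives
\[
d(\nu u-b_L)=\sum_ik_i'e_i-\nu\exp\{\pi(\log e)-g/\nu\}.
\]
By the arithmetic-geometric mean inequality with weights $\pi_i$,
\[
\sum_ik_i'e_i\geq\nu\exp\Big\{\pi(\log e)+\nu^{-1}\sum_ik_i\log(k_i'/k_i)\Big\}.
\]
The function $k\log(1+1/k)$ is increasing and $k_L\geq1/2$. Therefore
\[
\sum_ik_i\log(k_i'/k_i)\geq\frac r2\log\frac{r-2}{r}+\frac12\log3=-\frac{c_r}2\geq-g,
\]
which proves the claim. \qed

\medskip
\textit{Proof of Theorem \ref{thm1}:}
Fix $S>0$. For $0\leq s\leq S$, the integrand in Lemma \ref{deriv} is continuous and has compact support, by (\ref{far}). Integrate first over $0\leq s\leq\min(\lambda,S)$ and use Lemma \ref{comp}. Since $M(s,\lambda)=0$ for $s$ near $\lambda$,
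\begin{equation}\label{main}
\nu\{\Lambda(S)-\Lambda(0)\}\geq\int_0^SM(0,\lambda)\,d\lambda-\int_S^\infty M(S,\lambda)\,d\lambda.
\end{equation}

First we bound the last term, taking $s=S$. The polynomial $p_2$ has the least norm under $x$ among monic quadratics, and $x(b)^2\leq(1-x_0)x(b^2)$. Thus
\[
w\leq\frac{x\{b^2(b-b_L)^2\}}{x_0\,x(b^2)}\leq\frac{(b_L-b_1)^2}{x_0}=\frac{\rho\,(b_L-b_1)^2}{z_0}.
\]
Here $b_L-b_1\leq1/(\mu_1\lambda^2)$ and $\rho\leq\lambda/S$. By (\ref{ystar}), $z_0\geq\pi_0/2$ on the slice when $S$ is large. With (\ref{far}), this gives $M(S,\lambda)\leq C/(S\lambda^2)$. So the last term in (\ref{main}) tends to zero as $S\to\infty$.

Next we find the limit of $\Lambda(S)$. Under $P_S$, $x$ is Dirichlet$(k)$ for every $S$. Fix $x$ in the open simplex and write $\lambda=S+S\theta$, so that
\[
g=-\nu\log\sum_i\frac{x_i}{1+\theta Sa_i}-\sum_ik_i\log(1+\theta Sa_i).
\]
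We have $Sa_i\to1$ for $i\geq1$. For large $S$, it follows that $g\leq-\nu\log x_0-(K/2)\log(1+\theta/2)$. So only a bounded interval of $\theta$, free of $S$, contributes to $\Xi(S)$.

On that interval, $g$ and its first two derivatives converge uniformly to those of the balanced log likelihood ratio, with $F=r(1-x_0)/(Kx_0)$. The only stationary point of the limit is a nondegenerate maximum at $\theta=F-1$. Hence $\Xi(S)\to\psi\{R(F)/2\}$ whenever $F\neq1$. By bounded convergence, (\ref{upper}) and (\ref{main}),
\begin{equation}\label{gap}
E_0\psi(T/2)\leq E\psi\{R(F_{K,r})/2\}-\nu^{-1}\int_0^\infty M(0,\lambda)\,d\lambda.
\end{equation}
Letting $\psi$ increase to the indicator of $(t,\infty)$ proves the inequality.

Equality holds for $L=1$ by (\ref{R}). If $L\geq2$, then $w>0$ on the open simplex. This set has positive $\sigma_\lambda$-measure, because $z=\pi$ lies on the slice. By (\ref{far}), $\psi=1$ on the slice for large $\lambda$. So the integral in (\ref{gap}) is positive. It increases with $\psi$, and the inequality is therefore strict. \qed

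\medskip
The remaining proofs use the signed root of the balanced statistic. This is the standard change of variable for incomplete beta integrals (Temme, 1992); see Harremo\"es and Tusn\'ady (2012) for related gamma inequalities. Let $y=KF/(r+KF)\sim\text{Beta}(K/2,r/2)$ and $y_0=K/(K+r)$. Define
\[
\xi=\text{sign}(y-y_0)\Big\{2\nu\int_{y_0}^y\frac{v-y_0}{v(1-v)}\,dv\Big\}^{1/2},\qquad\zeta=(y-y_0)\Big\{\frac{\nu}{y_0(1-y_0)}\Big\}^{1/2}.
\]
Then $R(F)=\max(\xi,0)^2$, and $\zeta$ is an increasing function of $\xi$. Let $\varphi$ be the standard normal density. A change of variable shows that $\xi$ has density
\begin{equation}\label{dens}
A_0\,\varphi(\xi)\,\xi/\zeta,\qquad A_0=\exp\{\varsigma(\nu)-\varsigma(K/2)-\varsigma(r/2)\}<1.
\end{equation}
Here $\varsigma(v)=\log\Gamma(v)-(v-\frac12)\log v+v-\frac12\log(2\pi)$ is Stirling's remainder, which is positive and decreasing.

\medskip
\textit{Proof of Theorem \ref{thm2}:}
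We move $x$ by a flow that preserves the Dirichlet$(k)$ law. For $s\geq0$, put $\bar a=a-\pi(a)$, $V=\pi(\bar a^2)>0$ and $Q=x(\bar a)$. Let $x_s$ solve
\[
\frac{dx_i}{ds}=x_i\{f_i-x(f)\},\qquad f=V^{-1}\{(x-\pi)(\bar a^2)\,\bar a-Q\,\bar a^2\},
\]
starting from $U/\sum_iU_i$. The corresponding field is $V^{-1}\{(x-\pi)(\bar a^2)D_{\bar a}-QD_{\bar a^2}\}$. It is smooth and tangent to the faces of the simplex. Its adjoint in (\ref{parts}) is zero, since $D_{\bar a}x(\bar a^2)=D_{\bar a^2}x(\bar a)$. Hence $x_s$ is Dirichlet$(k)$ for all $s$ under $P_0$.

Along a trajectory, $\partial_sa=-a^2$ gives
\[
\frac{dQ}{ds}=V^{-1}\{(x-\pi)(\bar a^2)\}^2+\beta(s)Q
\]
for a continuous function $\beta$. So once $Q$ is positive, it stays positive.

Fix $\lambda>0$. For $s\leq\lambda$, let $G(s)=-\log x_s(e)+\pi(\log e)$ and $z=ex_s/x_s(e)$. Since $\partial_s\log e=a$,
\[
G'(s)=-z(\bar a)+(x-z)(f)=V^{-1}\big[x(\bar a^2)\,(x-z)(\bar a)-Q\{V+(x-z)(\bar a^2)\}\big].
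\]
The vector $e$ is a nonincreasing function of $a$. By Chebyshev's association inequality, $x-z$ is nonnegative on every nondecreasing function of $a$. Apply this to $\bar a$ and to $\max(\bar a,0)^2$, and note that $\bar a\geq-\pi(a)$. We get
\[
(x-z)(\bar a)\geq0,\qquad(x-z)(\bar a^2)\geq-\pi(a)^2.
\]
By (A3), $\pi(a)^2\leq(1-\pi_0)\pi(a^2)\leq\pi(a^2)/2$, and so $\pi(a)^2\leq V$. Therefore $G'(s)\geq0$ whenever $Q\leq0$.

If $T>0$, then $G(0)>0$ for some $\lambda$, while $G(\lambda)=0$. So $Q>0$ at some time, and then at all later times. Since $sa\to(0,1,\ldots,1)$ as $s\to\infty$,
\[
P_0(T>0)\leq\liminf_{s\to\infty}P_0\{(x_s-\pi)(sa)>0\}=P(F_{K,r}>1).
\]

Finally, (A3) gives $y_0\leq1/2$. Thus $v(1-v)$ is at least as large at $y_0+\epsilon$ as at $y_0-\epsilon$, for $0<\epsilon<y_0$. It follows that $|\zeta|$ is at least as large at $\xi>0$ as at $-\xi$. By (\ref{dens}), $P(F_{K,r}>1)=P(\xi>0)\leq1/2$. \qed

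\medskip
\textit{Proof of Theorem \ref{thm3}:}
(a) For $y_0\leq y\leq1-y_0$, we have $y(1-y)\geq y_0(1-y_0)$, and hence $\xi\leq\zeta$. Let $\xi_1$ and $\zeta_1$ be the values at $y=1-y_0$. By (\ref{dens}), the density of $\xi$ is at most $\varphi$ on $(0,\xi_1)$, and $P(\xi>\xi_1)\leq\varphi(\xi_1)/\zeta_1$. With $q=(r-K)/(r+K)$,
\[
\xi_1^2=(r-K)\log\frac rK=4\nu\sum_{j\geq1}\frac{q^{2j}}{2j-1},\qquad\zeta_1^2=4\nu\sum_{j\geq1}q^{2j}.
\]
So the assumption gives $\zeta_1^2-\xi_1^2\geq8\nu q^4/3\geq2$.

The inequality of Birnbaum (1942) states that $\int_v^\infty\varphi\geq2\varphi(v)/(v+\sqrt{v^2+4})$ for $v\geq0$. Its right side is at least $\varphi(v)/\sqrt{v^2+2}$. Hence $P(\xi>\xi_1)\leq\int_{\xi_1}^\infty\varphi$. Adding the density bound gives $B_{K,r}(c)\leq\frac12P(\chi_1^2>c)$ for $0\leq c\leq\xi_1^2$. Now apply Theorem \ref{thm1}.

(b) For large $r$ we have $c\geq c_r$, so the supremum equals $\sup_KB_{K,r}(c)$ by Theorem \ref{thm1}. Consider a sequence of pairs $(K,r)$ with $r\to\infty$. If $K$ is bounded, part (a) eventually applies. If $K\to\infty$, then $\zeta$ converges in law to $N(0,1)$. Also $|y-y_0|/\min(y_0,1-y_0)\leq|\zeta|\{2/\min(K,r)\}^{1/2}$, so $\xi/\zeta\to1$ in probability. In this case $B_{K,r}(c)\to\frac12P(\chi_1^2>c)$. Passing to subsequences gives the upper bound, and the choice $K=r$ gives the lower bound.

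(c) For fixed $K$ and $r$, $\zeta$ is bounded above by a constant $\zeta_\infty$. By (\ref{dens}), $B_{K,r}(c)\geq A_0\varphi(\sqrt c)/\zeta_\infty$, whereas $P(\chi_1^2>c)\leq2\varphi(\sqrt c)/\sqrt c$. \qed

\medskip
\textit{Proof of Corollary \ref{cor1}:}
The function $B_{K,r}$ is continuous and strictly decreasing on $[0,\infty)$, and $B_{K,r}(c^*)\leq\alpha$. Theorem \ref{thm1} gives $P_0(T>c^*)\leq\alpha$.

The event $p\leq\alpha$ implies $T>c_r$ and $T\geq R(F_\alpha)$. If $R(F_\alpha)\leq c_r$, its probability is at most $B_{K,r}(c_r)\leq\alpha$. Otherwise, apply Theorem \ref{thm1} with $c$ increasing to $R(F_\alpha)$. The balanced design shows that no critical value below $R(F_\alpha)$ is valid.

For (b), note that $v(\lambda)=v(s)\{1+(\lambda-s)a\}$. When $s$ is the true ratio, $T(s)$ thus has the null law of $T$ for the eigenvalues $a_i$. This design is again of type $(K,r)$, so $T(s)\leq c^*$ with probability at least $1-\alpha$. \qed

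\medskip
\textit{Proof of Corollary \ref{cor2}:}
Condition on $\tilde{\bm\beta}$. At the true $\bm\theta$, the transformed data follow (\ref{lmm}) with $\lambda=0$. Rejection implies that $\bm\theta\notin\mathcal C$ or $p(\bm\theta)\leq\alpha-\delta$. By Corollary \ref{cor1}, its probability is at most $\delta+(\alpha-\delta)$. \qed

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. {\it J. Amer. Statist. Assoc.} 89, 1012--1016.
\item Birnbaum, Z. W. (1942). An inequality for Mill's ratio. {\it Ann. Math. Statist.} 13, 245--246.
\item Crainiceanu, C. M. and Ruppert, D. (2004). Likelihood ratio tests in linear mixed models with one variance component. {\it J. R. Statist. Soc. B} 66, 165--185.
\item Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. {\it Biometrika} 64, 247--254.
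\item Ekvall, K. O. and Bottai, M. (2025). Uniform inference in linear mixed models. arXiv:2507.19633.
\item Greven, S., Crainiceanu, C. M., K\"uchenhoff, H. and Peters, A. (2008). Restricted likelihood ratio testing for zero variance components in linear mixed models. {\it J. Comput. Graph. Statist.} 17, 870--891.
\item Gross, E., Drton, M. and Petrovi\'c, S. (2012). Maximum likelihood degree of variance component models. {\it Electron. J. Statist.} 6, 993--1016.
\item Harremo\"es, P. and Tusn\'ady, G. (2012). Information divergence is more $\chi^2$-distributed than the $\chi^2$-statistics. {\it Proc. IEEE Int. Symp. Inform. Theory}.
\item Hayter, A. J. (1984). A proof of the conjecture that the Tukey--Kramer multiple comparisons procedure is conservative. {\it Ann. Statist.} 12, 61--75.
\item Moser, J. (1975). Finitely many mass points on the line under the influence of an exponential potential: an integrable system. {\it Lecture Notes in Physics} 38, 467--497.
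\item Pinheiro, J. C. and Bates, D. M. (2000). {\it Mixed-Effects Models in S and S-PLUS}. Springer.
\item Scheipl, F., Greven, S. and K\"uchenhoff, H. (2008). Size and power of tests for a zero random effect variance or polynomial regression in additive and linear mixed models. {\it Comput. Statist. Data Anal.} 52, 3283--3299.
\item Seely, J. F. and El-Bassiouni, Y. (1983). Applying Wald's variance component test. {\it Ann. Statist.} 11, 197--201.
\item Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. {\it J. Amer. Statist. Assoc.} 82, 605--610.
\item Shedden, M. and Ekvall, K. O. (2026). Score-based confidence intervals for variance-covariance parameters in linear mixed models. arXiv:2610.04181.
\item Stram, D. O. and Lee, J. W. (1994). Variance components testing in the longitudinal mixed effects model. {\it Biometrics} 50, 1171--1177.
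\item Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. {\it Probab. Theory Related Fields} 126, 184--202.
\item Temme, N. M. (1992). Asymptotic inversion of the incomplete beta function. {\it J. Comput. Appl. Math.} 41, 145--157.
\item Zhang, J., Liu, X., Wang, H. and Cui, Y. (2022). Functional varying index coefficient model for dynamic gene-environment interactions. arXiv:2208.12127.
\item Zhang, Y., Ekvall, K. O. and Molstad, A. J. (2024). Fast and reliable confidence intervals for a variance component. arXiv:2404.15060.
\end{description}}

\end{document}
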